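# A short proof of the stationary point theorem for the extended linear complementarity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreani and Martínez proved that if an extended linear complementarity problem (XLCP) is feasible and has the extended row-sufficiency property, then every stationary point of an associated quartic problem with simple bounds solves it. We give a short proof by inspection of signs. It needs no multipliers, no product identity and no auxiliary convex program, and it covers the implicit and parametric descriptions of the polyhedral set at once. Their converse, which ranges over all translations of the set and all column rearrangements, is extended from affine sets to arbitrary nonempty polyhedra.

*AMS classification:* 90C33; 90C30

*Keywords:* Complementarity; Row sufficiency; Stationary points

## 1. Introduction

Let $M,N\in\mathbb R^{m\times n}$ and let $\mathcal C\subset\mathbb R^m$ be a nonempty polyhedron. The problem $\mathrm{XLCP}(M,N,\mathcal C)$ of Mangasarian and Pang [1] asks for $x,y\in\mathbb R^n$ with

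$$Mx-Ny\in\mathcal C,\qquad x,y\ge 0,\qquad \langle x,y\rangle=0. \tag{1}$$

It is *feasible* if the first two requirements can be met together.

Write the polyhedron as

$$\mathcal C=\{c\in\mathbb R^m \mid Ac-b=Lz\ \text{ for some } z\in Z\},\qquad Z=\mathbb R^p_+\times\mathbb R^{s-p}, \tag{2}$$

where $A\in\mathbb R^{\ell\times m}$, $L\in\mathbb R^{\ell\times s}$ and $b\in\mathbb R^\ell$. Fix any $\rho>0$. The *associated problem* is

$$\begin{aligned}&\text{minimize}&& F(x,y,z)=\langle x,y\rangle^2+\rho\,\|A(Mx-Ny)-b-Lz\|^2\\ &\text{subject to}&&(x,y,z)\in\Omega=\mathbb R^n_+\times\mathbb R^n_+\times Z.\end{aligned} \tag{3}$$

For a translate $\mathcal C+f$, one replaces $b$ by $b+Af$ in (2) and (3).

Both reformulations of Andreani and Martínez [2] have this form. The choice $s=p$, $Lz=(z,0)$ gives their problem (4), where $\mathcal C$ is described by equations and inequalities. The choice $A=I$ gives their problem (6), where $\mathcal C$ is described parametrically.

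The link between row sufficiency and stationary points goes back to Cottle, Pang and Venkateswaran [3], who treated the standard linear complementarity problem. For the XLCP, Gowda [4] introduced extended row sufficiency. He used it to characterize when the stationary points of $\langle x,y\rangle$ on the feasible set are solutions. The main theorem of [2] says that this condition, together with feasibility, also makes every stationary point of (3) a solution. Related merit functions are studied in [5,6].

The proof in [2] starts from a Karush–Kuhn–Tucker (KKT) system with three multiplier vectors. It multiplies two of the equations to obtain an identity to which row sufficiency applies. It then passes to a second KKT system and invokes the sufficiency of these conditions for an auxiliary convex quadratic program. The argument is run again for parametric sets, with a different formula for a dual cone.

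We keep two things from [2]: the vector on which row sufficiency is tested, and the order of the conclusions, complementarity before feasibility. The calculations are replaced by two observations. Complementarity can be read from the signs of the partial derivatives of $F$. Feasibility then follows from the slope of $F$ along one segment. Reasoning with the signs of partial derivatives is a familiar device for merit functions of nonlinear complementarity problems; see, for instance, [7,8].

## 2. Main results

We write $u\circ v$ for the componentwise product. The recession cone $0^+\mathcal C$ consists of the vectors $d$ such that $c+\tau d\in\mathcal C$ for all $c\in\mathcal C$ and $\tau\ge0$. Its dual $(0^+\mathcal C)^*$ consists of the vectors $w$ with $\langle w,d\rangle\ge0$ for all such $d$. Letting $\tau\to\infty$ shows that $w\in(0^+\mathcal C)^*$ whenever $\langle w,\cdot\rangle$ is bounded below on $\mathcal C$.

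A point $\omega\in\Omega$ is *stationary* for (3) if $\langle\nabla F(\omega),\omega'-\omega\rangle\ge0$ for all $\omega'\in\Omega$. Equivalently, each partial derivative is nonnegative, and it vanishes unless its variable is at a bound. This is the notion used in [2].

A *column rearrangement* $\{\bar M,\bar N\}$ of $\{M,N\}$ is obtained by exchanging the $i$th columns of $M$ and $N$ for some set of indices $i$.

**Definition 2.1** (Gowda [4]). The pair $\{M,N\}$ has the *extended row-sufficiency property* with respect to $\mathcal C$ if, for every $w\in(0^+\mathcal C)^*$,

$$(M^Tw)\circ(N^Tw)\le0\quad\Longrightarrow\quad (M^Tw)\circ(N^Tw)=0. \tag{4}$$

The next statement contains Theorems 2.1 and 2.3 of [2].

**Theorem 2.1.** *Let $\{M,N\}$ have the extended row-sufficiency property with respect to the set (2). Let $f\in\mathbb R^m$ and a column rearrangement $\{\bar M,\bar N\}$ be such that $\mathrm{XLCP}(\bar M,\bar N,\mathcal C+f)$ is feasible. If $(x,y,z)$ is stationary for its associated problem, then $(x,y)$ solves it.*

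**Proof.** Translations and rearrangements preserve Definition 2.1, so we need only treat $\mathrm{XLCP}(M,N,\mathcal C)$. Put

$$t=\langle x,y\rangle,\quad r=A(Mx-Ny)-b-Lz,\quad w=-\rho A^Tr,\quad u=M^Tw,\quad v=N^Tw.$$

Stationarity in $z$ says that $\langle r,Lz'\rangle\le\langle r,Lz\rangle$ for all $z'\in Z$. By (2), $\langle w,c\rangle\ge-\rho\langle r,b+Lz\rangle$ for all $c\in\mathcal C$, so $w\in(0^+\mathcal C)^*$.

Since $\nabla_xF=2(ty-u)$ and $\nabla_yF=2(tx+v)$, stationarity in $x$ and $y$ says that

$$u_i\le ty_i\ \text{ (equality if } x_i>0),\qquad v_i\ge -tx_i\ \text{ (equality if } y_i>0). \tag{5}$$

Hence

$$u_i>0\ \Rightarrow\ y_i>0\ \Rightarrow\ v_i\le0,\qquad\qquad v_i<0\ \Rightarrow\ x_i>0\ \Rightarrow\ u_i\ge0 .$$

Thus $u\circ v\le0$, and (4) gives $u\circ v=0$. An index with $x_iy_i>0$ would have $u_i>0>v_i$ by (5). Therefore $t=0$.

By feasibility, some point of $\Omega$ has zero residual. On the segment from $(x,y,z)$ to that point, parametrized by $\tau\in[0,1]$, the residual is $(1-\tau)r$, and the scalar product is $O(\tau)$ because $t=0$. So $F=\rho(1-\tau)^2\|r\|^2+O(\tau^2)$, with initial slope $-2\rho\|r\|^2$. Stationarity forces $r=0$, and so $Mx-Ny\in\mathcal C$. $\square$

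Theorem 2.2 of [2] is a converse for affine sets $\mathcal C=\{c\mid Ac=b\}$. The restriction to affine sets can be removed. For this purpose only, we use two classical facts.

* *Farkas' lemma* [9]. If $K$ is a polyhedral cone, $B$ is a matrix, and a linear function $g$ is nonnegative on $\{\omega\in K\mid B\omega=0\}$, then there is a vector $\lambda$ with $g(\omega)\ge\langle\lambda,B\omega\rangle$ for all $\omega\in K$.
* *The Frank–Wolfe theorem* [10]. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there.

**Theorem 2.2.** *Let the set (2) be nonempty and let $\rho>0$. Suppose that $\{M,N\}$ lacks the extended row-sufficiency property with respect to $\mathcal C$. Then there are $f\in\mathbb R^m$ and a column rearrangement $\{\bar M,\bar N\}$ such that $\mathrm{XLCP}(\bar M,\bar N,\mathcal C+f)$ is feasible and its associated problem has a stationary point with $\langle x,y\rangle>0$.*

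**Proof.** Let $w_0\in(0^+\mathcal C)^*$ violate (4). Exchange the $i$th columns whenever $[M^Tw_0]_i<[N^Tw_0]_i$, and keep the names $M,N$. Then

$$M^Tw_0\ge0\ge N^Tw_0,\quad\text{with both inequalities strict in some component } j. \tag{6}$$

If $Ad=Lz$ with $z\in Z$, then $d\in0^+\mathcal C$, so $\langle w_0,d\rangle\ge0$. Farkas' lemma, with $K=\mathbb R^m\times Z$ and $B(d,z)=Ad-Lz$, gives $\lambda$ such that $w_0=A^T\lambda$ and $\langle\lambda,Lz\rangle\ge0$ on $Z$.

Fix $c\in\mathcal C$. For $(\xi,\eta,z)\in\Omega$, define

$$R=A(c-M\xi+N\eta)-b-Lz,\qquad Q=\rho\|R\|^2-2\langle w_0,M\xi-N\eta\rangle .$$

Substituting $w_0=A^T\lambda$ gives

$$Q=\rho\|R\|^2+2\langle\lambda,R\rangle+2\langle\lambda,Lz\rangle-2\langle\lambda,Ac-b\rangle,$$

which is bounded below on $\Omega$. By the Frank–Wolfe theorem, $Q$ has a minimizer $(\xi,\eta,z)$. Let $r$ be the value of $R$ there, and put $u=-\rho M^TA^Tr$ and $v=-\rho N^TA^Tr$. The conditions $\nabla_\xi Q\ge0$ and $\nabla_\eta Q\ge0$ read

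$$u\ge M^Tw_0,\qquad v\le N^Tw_0 .$$

By (6), $u\ge0\ge v$ and $\langle u,v\rangle<0$. Set

$$t=(-\langle u,v\rangle)^{1/3},\qquad x=-v/t,\qquad y=u/t,\qquad f=M(x+\xi)-N(y+\eta)-c .$$

Then $x,y\ge0$ and $\langle x,y\rangle=t>0$. The pair $(x+\xi,y+\eta)$ is feasible for $\mathrm{XLCP}(M,N,\mathcal C+f)$. In the problem associated with this XLCP, the residual at $(x,y,z)$ is $A(Mx-Ny-f)-b-Lz=r$. At that point, therefore,

$$\nabla_xF=2(ty-u)=0,\qquad\nabla_yF=2(tx+v)=0,\qquad\nabla_zF=-2\rho L^Tr=\nabla_zQ(\xi,\eta,z).$$

Since $z$ minimizes $Q(\xi,\eta,\cdot)$ over $Z$, the point $(x,y,z)$ is stationary. $\square$

**Remark.** When $L=0$, minimizing $Q$ amounts to projecting $\lambda/\rho$ onto the cone $\{A(M\xi-N\eta)\mid\xi,\eta\ge0\}$. This projection and the cube-root scaling come from [2]. Building a spurious stationary point from a vector that violates row sufficiency is the method of [3,4]. The added step here is to minimize over $z$ as well, which supplies stationarity in the slack variables.

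The horizontal problem is the case $m=n$, $A=I$, $L=0$, $b=q$. Here $(0^+\mathcal C)^*=\mathbb R^n$, and the two theorems give Corollary 2.4 of [2].

**Corollary 2.3.** *For $M,N\in\mathbb R^{n\times n}$ and $\rho>0$, the following are equivalent.*

*(a) Implication (4) holds for every $w\in\mathbb R^n$.*

*(b) For every $q$ and every column rearrangement such that $\bar Mx-\bar Ny=q$ has a nonnegative solution, the function $\langle x,y\rangle^2+\rho\|\bar Mx-\bar Ny-q\|^2$ vanishes at each of its stationary points on $\mathbb R^n_+\times\mathbb R^n_+$.*

## 3. Conclusions

The proof of Theorem 2.1 uses only the definitions and the first derivatives of $F$, and each hypothesis has a single role. Stationarity alone gives $u\circ v\le0$. Row sufficiency then forces complementarity. Feasibility supplies a descent segment whenever the residual is nonzero. This last step shows why $\langle x,y\rangle$ is squared in (3): at a complementary point, the square contributes nothing to the slope. By Theorem 2.2, if all translations and column rearrangements are allowed, extended row sufficiency cannot be weakened for any nonempty polyhedron.
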